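\documentclass{amsart}
\usepackage{amsmath,amssymb,geometry}
\usepackage{enumitem}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\arabic*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fe}{\mathfrak{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Diffusion maps embed manifolds with boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Diffusion Maps is commonly used on the premise that its first few coordinates embed the manifold underlying the data. Whether this holds in the presence of a boundary has been left open. In this work, we prove that the map computed from $n$ samples is, with high probability, an embedding of the whole manifold, with a number of coordinates independent of $n$ and of the bandwidth $\epsilon$. We require only a $C^1$ manifold, a continuous positive density, and a small $\epsilon$ with $n\epsilon^d\geq C\log n$. The main step is a doubling inequality for the diffusion distance, uniform over all pairs of points, which also shows that spectral truncation causes only a relative error. The limit of these embeddings is injective, even on manifolds with polyhedral corners. It is not an immersion, since it squares the distance to a smooth boundary. In the presence of high-dimensional noise, we prove uniform convergence up to the boundary, and we show that the boundary detection procedure of Kuo and Wu is consistent.
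\end{abstract}

\keywords{Manifold learning; Manifold with boundary; Diffusion Maps; Diffusion distance; Neumann eigenfunctions; Boundary detection.}

\maketitle

\section{Introduction}
Diffusion Maps (DM) \cite{CL} is a standard tool for reducing the dimension of data that lie near an unknown manifold. It replaces each data point by the values of a few eigenvectors of a kernel matrix, and all later analysis takes place in these coordinates. This practice presumes that the new coordinates form an embedding. The available justification concerns smooth closed manifolds, whereas many data sets, beginning with the Swiss roll, have a boundary.

Kuo and Wu \cite{KW} meet this gap in their study of boundary detection. They denoise a high-dimensional point cloud by DM and apply their algorithm, BD-LLE, to the output. They expect the output to approximate a diffeomorphic image of the manifold, and they pose as an open question how DM preserves a manifold with boundary. There is a real obstruction. The limiting eigenfunctions satisfy the Neumann condition, so the limiting map is never an immersion at the boundary, and arbitrarily small perturbations of it can identify distinct points. In this work, we answer the question by analyzing the computed map directly.

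Our contributions are the following. First, we prove that the computed map is an embedding of the whole manifold, with a number of coordinates that depends only on the manifold and the density. This holds for $C^1$ manifolds, with right-angled corners allowed, and for bandwidths down to a constant multiple of $(\log n/n)^{1/d}$. Second, we prove that truncating the spectrum changes every diffusion distance by a small relative error, however close the two points are. To our knowledge, both statements are new in this generality even for closed manifolds. Third, we show that finitely many Neumann eigenfunctions embed any $C^1$ manifold with polyhedral corners, convex or not, and we describe the fold that they create along a smooth boundary. Fourth, we justify the use of DM followed by BD-LLE under high-dimensional Gaussian noise.

We first recall the literature on spectral embeddings. B\'erard, Besson and Gallot \cite{BBG} embed a closed manifold by all of its eigenfunctions. Jones, Maggioni and Schul \cite{JMS} construct eigenfunction charts on interior balls of rough manifolds and domains. Bates \cite{Bates} and Portegies \cite{Portegies} show that finitely many eigenfunctions embed a closed manifold, and they bound the number by geometric quantities. Their proofs produce an immersion, which is impossible here. Bo and Meil\u{a} \cite{BM} study the image of a closed manifold and the error of the sample coordinates.

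We next recall the results on convergence. On manifolds with boundary, convergence of the energy and spectral convergence in the $L^2$ sense are studied in \cite{SW, VBA, PH}. Uniform convergence is proved on closed manifolds in \cite{DWW} and on flat tori in \cite{WR}. The closest finite sample result is that of Calder, Garc\'ia Trillos and Lewicka \cite{CGL}, who prove convergence in an approximate Lipschitz norm on smooth closed manifolds when $\epsilon\gtrsim(\log n/n)^{1/(d+4)}$. Their estimate has an additive error, so it does not separate arbitrarily close points. Robustness of graph Laplacians to noise is studied in \cite{EW, AA}. Other approaches to boundary detection include \cite{AAL, CPS, HGAB}.

Section \ref{sec:review} reviews DM. Section \ref{sec:setup} introduces the model and explains the method. Section \ref{sec:theory} states the embedding theorems, Section \ref{sec:noise} treats noisy data, and Section \ref{sec:discussion} discusses the limitations. All proofs are in the appendices. Table \ref{tab} collects the notation.

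\begin{table}[ht]
\caption{Frequently used notation.}\label{tab}
\begin{tabular}{|l|l|}
\hline Symbol & Meaning\\ \hline\hline
$M$, $P$ & The $d$-dimensional manifold and the sampling density\\
$\rho(x)$ & The distance from $x$ to $\partial M$\\
$x_i$, $z_i$ & The clean and the observed points\\
$\epsilon$, $\sigma$, $p$ & The bandwidth, the noise level and the ambient dimension\\
$(\mu_k,\phi_k)$, $\Phi_{n,\ell}$ & The eigenpairs of DM and the map by $\ell$ eigenvectors\\
$\cD_N$ & The diffusion distance after $N$ steps\\
$\cL_\theta$, $\Phi_\ell$ & The limiting Neumann operator and its eigenmap\\
\hline
\end{tabular}
\end{table}

\section{Review of the Diffusion Maps algorithm}\label{sec:review}
We use the version of DM in \cite{KW}. Given distinct points $z_1,\dots,z_n\in\R^p$ and $\epsilon>0$, let
\[
\mathsf{k}(z,z')=e^{-|z-z'|^2/4\epsilon^2},\quad q_i=\sum_{j=1}^n\mathsf{k}(z_i,z_j),\quad W_{ij}=\frac{\mathsf{k}(z_i,z_j)}{q_iq_j},\quad D_{ii}=\sum_{j=1}^nW_{ij}.
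\]
Since $W$ is positive definite, $D^{-1}W$ has eigenvalues $1=\mu_0>\mu_1\geq\dots\geq\mu_{n-1}>0$. We choose right eigenvectors $\phi_k$ that are orthonormal for the probability vector proportional to $(D_{ii})$. They extend to smooth functions on $\R^p$ by the Nystr\"om formula
\begin{equation}\label{eq:nystrom}
\phi_k(z)=\frac1{\mu_k}\sum_{j=1}^nA(z,j)\phi_k(z_j),\qquad A(z,j)=\frac{\mathsf{k}(z,z_j)/q_j}{\sum_l\mathsf{k}(z,z_l)/q_l}.
\end{equation}
The diffusion map and the diffusion distance, for real $N\geq1$, are
\[
\Phi_{n,\ell}=(\phi_1,\dots,\phi_\ell),\qquad \cD_N(z,z')^2=\sum_{k=1}^{n-1}\mu_k^{2N}\big(\phi_k(z)-\phi_k(z')\big)^2 .
\]

\section{The model and the main idea}\label{sec:setup}
\subsection{Setup of the problem}
A \emph{polyhedral cone} is a nonempty union $\cC\subset\R^d$ of closed chambers of a finite, possibly empty, family of hyperplanes through $0$, such that $\cC+\Gamma\subset\cC$ for some nonempty open convex cone $\Gamma$. Thus $\cC$ is $\R^d$ or the region above a Lipschitz graph. It need not be convex.

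\begin{assumption}\label{as:M}
The set $M\subset\R^{p_0}$ is compact and connected, and units are chosen so that its diameter is at most $1/2$. For each $x\in M$ there are a polyhedral cone $\cC_x$ and a $C^1$ embedding $\psi$ of a ball $B\subset\R^d$ about $0$ into $\R^{p_0}$, such that $\psi(0)=x$, the differential $D\psi(0)$ is an isometry, and $\psi(B\cap\cC_x)$ is a neighborhood of $x$ in $M$.
\end{assumption}

We say that $M$ has \emph{right corners} if each $\cC_x$ is congruent to $\R^{d-k}\times[0,\infty)^k$ for some $k$. It has \emph{no corners} if moreover $k\leq1$ at every point. Every compact connected $C^1$ submanifold, with or without boundary, is of the latter kind after scaling. Let $\partial M=\{x:\cC_x\neq\R^d\}$ and $\rho(x)=\dist(x,\partial M)$, with $\rho=1$ if $\partial M=\emptyset$. Distances are Euclidean unless stated otherwise.

\begin{assumption}\label{as:P}
The points $x_1,\dots,x_n$, $n\geq2$, are i.i.d.\ with a continuous positive density $P$ on $M$. We regard $\R^{p_0}$ as a subspace of $\R^p$ and observe $z_i=x_i+\eta_i$, where the $\eta_i$ are i.i.d.\ Gaussian with mean zero and covariance $\sigma^2I_p$, independent of the $x_i$. The case $\sigma=0$ is allowed.
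\end{assumption}

Our conditions on the parameters are expressed through
\[
\fe=\epsilon+\frac{\log n}{n\epsilon^d}+\frac{\sigma^2(\sqrt{p\log n}+\log n)}{\epsilon^2}.
\]
For $\theta\in[0,1]$, let
\[
b_\theta=\frac{P}{1-\theta+\theta P},\qquad \cL_\theta f=-\frac1{b_\theta}\operatorname{div}(b_\theta^2\nabla f),
\]
with the Neumann condition. Precisely, $\cL_\theta$ is the operator on $L^2(b_\theta\,d\!\vol)$ associated with the form $\int b_\theta^2|\nabla f|^2$ on $H^1(M)$. In particular, $\cL_1=-\Delta$. An \emph{eigenmap} of $\cL_\theta$ is a map $\Phi_\ell=(\varphi_1,\dots,\varphi_\ell)$ formed by eigenfunctions of the first $\ell$ nonzero eigenvalues, orthonormal for the probability measure proportional to $b_\theta\,d\!\vol$.

\subsection{The main idea of the proof}
Place a unit of heat at $x$ and the opposite amount at $y$, and let this dipole diffuse on the graph. Its norm is essentially the diffusion distance. If the norm decreases by at most a fixed factor between times $1/4$ and $1$, then a bounded number of eigenvectors carry half of it, and these separate $x$ from $y$. The difficulty is to obtain this factor uniformly, since the dipole passes through an unbounded number of length scales.

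At almost all of these scales, $M$ looks like a cone seen from its vertex. On a cone, only a discrete set of decay exponents is possible, and we show that the dipole cannot cross an exponent outside this set. The exponent may jump at the remaining scales, where a new face of the boundary comes into view, but there are only finitely many of them. Below the bandwidth, we use a monotonicity property of the Gaussian kernel.

The combination of a blow-up with a Liouville theorem follows Simon \cite{Simon} and the compactness method of Avellaneda and Lin \cite{AL}. A gap in the growth exponents is also what produces the bi-H\"older harmonic charts of Cheeger, Jiang and Naber \cite{CJN}. Here we apply this principle to dipoles, with a degree that changes with the scale.

\section{Theoretical analysis}\label{sec:theory}
\subsection{Analysis of the map computed from a finite sample}
The following theorem is our main result. Its proof is in Appendix \ref{app:main}.

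\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:M} and \ref{as:P}, suppose $\sigma=0$ and $M$ has right corners. There are constants $\ell_0,\beta,C,\fe_0>0$, depending only on $M$ and $P$, such that if $\fe\leq\fe_0$, then the following statements hold with probability at least $1-n^{-2}$, for all $x,y\in M$.
\begin{enumerate}
\item For $2\leq N\leq\epsilon^{-2}$, we have $\cD_{N/2}(x,y)^2\leq C\,\cD_N(x,y)^2$. Hence, for every $\eta>0$,
\[
\sum_{k:\ \mu_k^N\leq\eta}\mu_k^{2N}\big(\phi_k(x)-\phi_k(y)\big)^2\leq C\eta\,\cD_N(x,y)^2 .
\]
\item For $\ell_0\leq\ell<n$, the map $\Phi_{n,\ell}$ is a $C^1$ embedding of $M$, and
\[
|\Phi_{n,\ell}(x)-\Phi_{n,\ell}(y)|\geq C^{-1}|x-y|\,(|x-y|+\epsilon)^{\beta}.
\]
\item If $M$ has no corners and $0<\gamma<1$, then, with $C$ and $\fe_0$ depending also on $\gamma$,
\begin{equation}\label{eq:sharp}
|\Phi_{n,\ell}(x)-\Phi_{n,\ell}(y)|\geq C^{-1}|x-y|\,(|x-y|+\epsilon)^{\gamma}\,\big(\rho(x)+|x-y|+\epsilon\big).
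\end{equation}
\end{enumerate}
If the corners of $M$ are arbitrary, the inequalities in (1) and (2) hold whenever $|x-y|\geq C\epsilon$.
\end{theorem}

Statement (2) concerns the actual output of the algorithm, and it has no error term. In particular, no two sample points receive the same coordinates. Statement (1) supports the truncation rule of Coifman and Lafon \cite{CL}, which discards the eigenpairs with small $\mu_k^N$. Smallness of the discarded eigenvalues does not by itself give a uniform relative error, because the retained eigenvectors might nearly agree at $x$ and $y$. The doubling inequality excludes this possibility.

\subsection{Analysis of the limiting eigenmap}
The next theorem is deterministic. Its proof is also in Appendix \ref{app:main}.

\begin{theorem}\label{thm:cont}
Under Assumption \ref{as:M}, let $P$ be a continuous positive density. There are $\ell_0,\beta,c>0$ such that, for all $\theta\in[0,1]$ and $\ell\geq\ell_0$, every eigenmap $\Phi_\ell$ of $\cL_\theta$ has the following properties.
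\begin{enumerate}
\item It is a homeomorphism of $M$ onto its image, and $|\Phi_\ell(x)-\Phi_\ell(y)|\geq c|x-y|^\beta$.
\item If $M$ has no corners and $0<\gamma<1$, then $|\Phi_\ell(x)-\Phi_\ell(y)|\geq c_\gamma|x-y|^{1+\gamma}(\rho(x)+|x-y|)$.
\end{enumerate}
\end{theorem}

Suppose now, as in \cite{KW}, that $M$ is smooth with a nonempty smooth boundary and $P\in C^2(M)$. We call this the \emph{smooth case}. A point near $\partial M$ is determined by its geodesic distance $t$ to $\partial M$ and its nearest boundary point $x_\partial$. Let $\widehat M$ be the space $M$ with the smooth structure in which $(x_\partial,t^2)$ are coordinates near the boundary. The following proposition is proved in Appendix \ref{app:bd}.

\begin{proposition}\label{prop:fold}
In the smooth case, fix $\theta\in[0,1]$ and let $\Phi_\ell$ be an eigenmap of $\cL_\theta$.
\begin{enumerate}
\item For every $\ell$, the map $\Phi_\ell$ fails to be an immersion of $M$ at each boundary point. If $x$ and $y$ lie near $\partial M$ on one normal geodesic, then $|\Phi_\ell(x)-\Phi_\ell(y)|\leq C_\ell|x-y|(\rho(x)+|x-y|)$.
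\item There is $\ell_1$ such that, for $\ell\geq\ell_1$, the map $\Phi_\ell$ is a $C^{1,\alpha}$ embedding of $\widehat M$ for all $\alpha<1/2$. On $\Sigma=\Phi_\ell(M)$, the image of the sampling distribution has a density equal to a continuous positive function times $\dist(\cdot,\partial\Sigma)^{-1/2}$.
\end{enumerate}
\end{proposition}

By (1), the bound in Theorem \ref{thm:cont}(2) is optimal up to the exponent $\gamma$. Together, these results answer the question in \cite{KW}. On clean data, the computed map is a diffeomorphism onto its image, but its inverse is not uniformly Lipschitz. The limit preserves the topology of $M$ and replaces its smooth structure by that of $\widehat M$.

\section{Diffusion Maps and boundary detection on noisy data}\label{sec:noise}
High-dimensional noise adds almost the same amount $2\sigma^2p$ to all squared distances between distinct points, as observed in \cite{EW}. This increases the relative weight of the diagonal of the kernel matrix. The effect is measured by
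\[
\theta_n=\frac{\omega}{1+\omega},\qquad \omega=n(4\pi\epsilon^2)^{d/2}e^{-\sigma^2p/2\epsilon^2}.
\]
In this section, $\epsilon$, $\sigma$ and $p$ depend on $n$. The proof of the next theorem is in Appendix \ref{app:main}.

\begin{theorem}\label{thm:noise}
Under Assumptions \ref{as:M} and \ref{as:P}, suppose $\fe\to0$ and $\theta_n\to\theta$ as $n\to\infty$. The following statements hold almost surely.
\begin{enumerate}
\item For every $\ell$, there are eigenmaps $\Phi_\ell^{(n)}$ of $\cL_\theta$ with $\max_i|\Phi_{n,\ell}(z_i)-\Phi^{(n)}_\ell(x_i)|\to0$.
\item Suppose $M$ has no corners and $0<\gamma<1$. There is $C$, depending on $M$, $P$ and $\gamma$, such that for large $n$, all $\ell\geq\ell_0$, and all pairs with $|x_i-x_j|\geq C\epsilon$,
\[
|\Phi_{n,\ell}(z_i)-\Phi_{n,\ell}(z_j)|\geq C^{-1}|x_i-x_j|^{1+\gamma}\big(\rho(x_i)+|x_i-x_j|\big).
\]
\end{enumerate}
\end{theorem}

The condition $\fe\to0$ allows $\sigma^2p\to\infty$, so the noise vectors may be much longer than the diameter of $M$. Clean data give $\theta=1$. Strong noise gives $\theta=0$, and the limit then depends on $P$ despite the density normalization in DM. By Theorem \ref{thm:cont}, the limit is injective in every case.

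We now apply BD-LLE, with a ball of radius $h$ and a regularizer $\mathsf c$, to the points $\tilde z_i=\Phi_{n,\ell}(z_i)$. Let $\mathcal O_k=\{j:0<|\tilde z_j-\tilde z_k|\leq h\}$. By \cite[Proposition 3.1]{KW}, the boundary indicator is
\[
B_k=\frac{v_k^\top(C_k+\mathsf cI)^{-1}v_k}{|\mathcal O_k|},\quad v_k=\sum_{j\in\mathcal O_k}(\tilde z_j-\tilde z_k),\quad C_k=\sum_{j\in\mathcal O_k}(\tilde z_j-\tilde z_k)(\tilde z_j-\tilde z_k)^\top .
\]
The algorithm detects the points with $B_k\geq\frac12\max_iB_i$. The next theorem is proved in Appendix \ref{app:bd}.

\begin{theorem}\label{thm:bd}
Assume the hypotheses of Theorem \ref{thm:noise} in the smooth case. Fix $\ell\geq\ell_1$ and let $\mathsf c=nh^{d+9/4}$. There are $h_0,c,C>0$ such that, for each fixed $h<h_0$, almost surely for large $n$, the algorithm detects every point with $\rho(x_k)\leq c\sqrt h$ and no point with $\rho(x_k)\geq C\sqrt h$.
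\end{theorem}

The analysis of BD-LLE in \cite{KW} does not apply to the output of DM, because the density of the image is unbounded. The fold changes the width of the detected collar from $h$ to $\sqrt h$. It also changes the boundary value of the indicator, which is computed in \eqref{eq:B0}.

\section{Discussion}\label{sec:discussion}
We have shown that a bounded number of DM coordinates embed a manifold with boundary, and that the boundary can be detected in these coordinates under noise. Several questions remain.

Our constants come from compactness arguments. We give no explicit bound on $\ell_0$ and no rate in Theorem \ref{thm:noise}(1), and we do not claim that the conditions on $\epsilon$ and $\sigma$ are necessary.

Two geometric restrictions come from the method. At a corner that is not right-angled, the Gaussian operator is no longer a tensor product, and we do not separate points below the bandwidth. For a general Lipschitz or convex boundary, the tangent cone can change at infinitely many scales, and we do not know whether finitely many Neumann eigenfunctions always separate points.

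\appendix

\section{Analysis of the heat flow on the graph}\label{app:heat}
\subsection{Preliminary definitions}
We first isolate the only probabilistic step.

\begin{definition}
A \emph{configuration} consists of a bandwidth $\epsilon$, distinct points $x_1,\dots,x_n\in M$, points $z_1,\dots,z_n$ in a Euclidean space, and a number $\vartheta\geq0$. It is \emph{clean} if $z_i=x_i$ and $\vartheta=0$. It is \emph{$\delta$-good} if $\epsilon\leq\delta$ and the following conditions hold.
\begin{enumerate}
\item $M$ has a measurable partition into sets $V_i\subset \overline B(x_i,\delta\epsilon)$ with $|n\int_{V_i}P-1|\leq\delta$.
\item For $i\neq j$, $\big||z_i-z_j|^2-|x_i-x_j|^2-\vartheta\big|\leq\delta(\epsilon^2+|x_i-x_j|^2)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:good}
Let $0<\delta<1/10$. If $\fe$ is small enough, depending on $\delta$, $M$ and $P$, then the data are $\delta$-good with $\vartheta=2\sigma^2p$, with probability at least $1-n^{-2}$.
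\end{lemma}
\begin{proof}
We use the partition device of \cite{CG}. The Voronoi cells of a maximal $\delta\epsilon/2$-separated subset of $M$ have diameter at most $\delta\epsilon$ and probability at least $c(\delta\epsilon)^d$. By Chernoff's bound, all cell counts are within a factor $1\pm\delta/2$ of their means, except with probability $2n\exp(-c\delta^{d+2}n\epsilon^d)$. Dividing each cell into pieces of equal probability, one for each of its sample points, gives (1). By Gaussian and chi-square tail bounds, with probability at least $1-n^{-2}/2$, the left side of (2) is at most $C\sigma\sqrt{\log n}\,|x_i-x_j|+C\sigma^2(\sqrt{p\log n}+\log n)$ for all pairs.
\end{proof}

From now on, configurations are $\delta$-good with $\delta$ small. Then $n\epsilon^d\geq c\delta^{-d}$, and a ball of radius $s\in[\epsilon,1]$ centered on $M$ contains between $cns^d$ and $Cns^d$ sample points. Put $\omega=n(4\pi\epsilon^2)^{d/2}e^{-\vartheta/4\epsilon^2}$ and $\theta_n=\omega/(1+\omega)$. Let $g_{ii}=0$ and $g_{ij}=n\mathsf k(z_i,z_j)/\omega$ for $i\neq j$, and define
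\[
\hat q_i=1-\theta_n+\frac{\theta_n}n\sum_jg_{ij},\qquad w_{ij}=\frac{g_{ij}}{n^2\hat q_i\hat q_j},\qquad m_i=\frac{1-\theta_n}{n\hat q_i^2}+\theta_n\sum_jw_{ij}.
\]
Direct substitution gives $q_i=(1+\omega)\hat q_i$, $D_{ii}=nm_i/(1+\omega)$, and
\[
I-D^{-1}W=\theta_n\epsilon^2L,\qquad (Lf)_i=\frac1{\epsilon^2m_i}\sum_jw_{ij}(f_i-f_j).
\]
By the counting bounds,
\begin{equation}\label{eq:weights}
\hat q_i\asymp1,\qquad m_i\asymp\sum_jw_{ij}\asymp\frac1n,\qquad w_{ij}\leq\frac{C}{n^2\epsilon^d}e^{-|x_i-x_j|^2/8\epsilon^2}.
\end{equation}
The operator $L$ is self-adjoint for $\langle f,f'\rangle=\sum m_if_if_i'$. Write $\|\cdot\|$ for the norm, $\|\cdot\|_S$ for its restriction to a set $S$, and $\cE(f,f')=\langle Lf,f'\rangle$. The eigenvalues $\lambda_k$ of $L$ satisfy $\mu_k=1-\theta_n\epsilon^2\lambda_k$. In Appendices \ref{app:heat}--\ref{app:main}, we normalize $\phi_k$ in $\|\cdot\|$ and $\varphi_k$ in $L^2(b_\theta\,d\!\vol)$. This is harmless, since $\sum m_i-\int b_{\theta_n}\to0$ as $\delta\to0$, by \eqref{eq:bulk} below.

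A \emph{probe} at $x\in M$ is a function $\pi$ on the sample with
\[
\langle\pi,1\rangle=1,\qquad |\pi(j)|\leq C_0\epsilon^{-d}e^{-|x-x_j|/\epsilon}.
\]
A \emph{dipole} at $(x,y)$ is the difference of a probe at $x$ and a probe at $y$. We fix $C_0$ large enough for the following two examples.

In a clean configuration, $a_x(j)=A(x,j)/m_j$ is a probe, and $\langle a_x,\phi_k\rangle=\mu_k\phi_k(x)$. Differentiating \eqref{eq:nystrom} shows that $a_y+\frac{\epsilon}{|x-y|}(a_x-a_y)$ is a probe at $x$ when $0<|x-y|\leq\epsilon$. Hence, for all $x\neq y$,
\begin{equation}\label{eq:exact}
\mathsf a\,(a_x-a_y),\qquad \mathsf a=\max\{1,\epsilon/|x-y|\},
\end{equation}
is a dipole. We call it the \emph{exact dipole}.

In any configuration, let $\tau_i=m_i/\sum_lw_{il}$ and $\pi_i'(j)=w_{ij}/(m_j\sum_lw_{il})$. Then $\langle\pi_i',f\rangle=f_i-\epsilon^2\tau_i(Lf)_i$. By \eqref{eq:weights}, $\pi_i=(I+\epsilon^2\tau_iL)\pi_i'$ is a probe at $x_i$, and
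\begin{equation}\label{eq:noisyprobe}
\langle\pi_i,\phi_k\rangle=(1-\epsilon^4\tau_i^2\lambda_k^2)\,\phi_k(z_i).
\end{equation}

\subsection{Lemmas for localization}
Let $u(t)=e^{-tL}u(0)$ and $r_0\geq\epsilon$. We call $u$ a \emph{source} at $(x,r_0)$ if, with fixed constants,
\begin{equation}\label{eq:source}
r_0^{d/2}\|u(r_0^2)\|_{\{|\cdot-x|\geq Rr_0\}}\leq Ce^{-cR}\qquad\text{for all }R\geq0 .
\end{equation}
For $\beta\geq0$, define
\[
F(r)=r^{d/2}\|u(r^2)\|,\qquad G_\beta(r)=\max\Big\{r_0^\beta,\ \max_{r_0\leq s\leq r}s^\beta F(s)\Big\}\quad(r\geq r_0).
\]
Then $G_\beta$ is nondecreasing, and $r^{-\beta}G_\beta(r)$ is nonincreasing in $\beta$. By \eqref{eq:source} and the monotonicity of $\|u(t)\|$,
\begin{equation}\label{eq:G}
G_\beta(r_0)\leq Cr_0^\beta,\qquad G_\beta(sr)\leq s^{\beta+d/2}G_\beta(r)\quad\text{for }s\geq1.
\end{equation}

\begin{lemma}\label{lem:tail}
The flow of a probe at $x$ is a source at $(x,\epsilon)$. Every source at $(x,r_0)$ satisfies
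\[
r^{d/2}\|u(r^2)\|_{\{|\cdot-x|\geq Rr\}}\leq C_\beta e^{-cR}\,r^{-\beta}G_\beta(r)\qquad\text{for }r\geq r_0,\ R\geq0.
\]
\end{lemma}
\begin{proof}
We begin with the weighted estimate of Davies \cite{Davies}. Let $S,S'$ be sets of sample points, $r\geq\epsilon$, $\chi=\dist(\cdot,S')/r$ and $v=e^\chi u$. By \eqref{eq:weights},
\[
\frac d{dt}\|v\|^2=-2\cE(u,e^{2\chi}u)\leq\frac1{\epsilon^2}\sum_{i,j}w_{ij}(v_i^2+v_j^2)\big(\cosh(\chi_i-\chi_j)-1\big)\leq\frac C{r^2}\|v\|^2 .
\]
Hence $\|1_Se^{-tL}1_{S'}\|\leq Ce^{-\dist(S,S')/r}$ for $t\leq r^2$. Write $T(s,\varrho)=\|u(s^2)\|_{\{|\cdot-x|\geq\varrho\}}$. For $0\leq s'\leq s$ with $s\geq\epsilon$, splitting $u(s'^2)$ at radius $\varrho-a$ gives
\begin{equation}\label{eq:step}
T(s,\varrho)\leq T(s',\varrho-a)+Ce^{-a/s}\|u(s'^2)\|.
\end{equation}
The choice $s'=0$, $s=\epsilon$, $a=\varrho/2$ proves the first assertion.

For the second, we may assume $R\geq1$. Apply \eqref{eq:step} along $s_k=\max\{2^{-k}r,r_0\}$, with $a_k=Rr2^{-k/2}/8$, until $s_k=r_0$. Since $\sum a_k\leq Rr/2$,
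\[
T(r,Rr)\leq T(r_0,Rr/2)+Cr^{-\beta-d/2}G_\beta(r)\sum_{k\geq0}2^{(k+1)(\beta+d/2)}e^{-R2^{k/2}/8}.
\]
By \eqref{eq:source}, the first term is at most $Cr_0^{-\beta-d/2}G_\beta(r)e^{-cRr/r_0}$. Both terms have the required bound.
\end{proof}

\subsection{Lemmas for the blow-up limits}
We now consider a sequence of $\delta$-good configurations with $\delta\to0$, together with points $x\in M$ and radii that vary along the sequence. We usually suppress the index. We write $a\ll a'$ if $a/a'\to0$, and $a\lesssim a'$ if $a/a'$ is bounded. We pass to subsequences freely. In particular, $x\to x_*$, $\theta_n\to\theta$, and each ratio under consideration has a limit in $[-\infty,\infty]$. A bound that holds along a subsequence of every such sequence holds uniformly for small $\delta$.

Extend functions on the sample to $M$ by making them constant on each $V_i$. Then
\[
\|f\|^2=\int_M b_nf^2,\qquad \cE(f,f)=\frac1{2\epsilon^2}\iint_{M\times M} J(y,y')\big(f(y)-f(y')\big)^2,
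\]
where $b_n=m_i/\vol V_i$ on $V_i$ and $J=w_{ij}/(\vol V_i\vol V_j)$ on $V_i\times V_j$. The value of $J$ on $V_i\times V_i$ plays no role, and we choose it so that the next statements hold there too. We have $b_n\asymp1$ and $\epsilon^dJ\leq Ce^{-|y-y'|^2/16\epsilon^2}$, while $\epsilon^dJ\geq c$ for $|y-y'|\leq\epsilon$. Let $g(\xi)=(4\pi)^{-d/2}e^{-|\xi|^2/4}$. The sums defining $\hat q_i$ and $m_i$ are Riemann sums with mesh $\delta\epsilon$. Thus $\hat q_i$ and $1/(nm_i)$ both equal $1-\theta+\theta P(x_i)+o(1)$ when $\rho(x_i)\gg\epsilon$. Consequently,
\begin{equation}\label{eq:bulk}
b_n(y)=b_\theta(y)+o(1),\qquad \epsilon^dJ(y,y')=b_\theta(y)^2g\Big(\frac{y-y'}\epsilon\Big)+o(1)
\end{equation}
whenever $\rho(y)\gg\epsilon$ and $|y-y'|\lesssim\epsilon$.

To each sequence of radii $r\in[\epsilon,1]$ we attach a space $X$, a point $\zeta\in X$, a weight $b$ and maps $\Psi$. If $r\to r_*>0$, let $X=M/r_*$, $\Psi(\xi)=r_*\xi$, $\zeta=x_*/r_*$ and $b=b_\theta\circ\Psi$.

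If $r\to0$, take the chart $\psi$ at $x_*$, write $x=\psi(\xi_n)$, and let $\mathsf n_i$ be the unit normals of the hyperplanes defining $\cC_{x_*}$. Let $I$ be the set of $i$ for which $\mathsf n_i\cdot\xi_n/r$ has a finite limit. The orthogonal projection $\zeta_n$ of $\xi_n/r$ onto $\operatorname{span}\{\mathsf n_i:i\in I\}$ converges to some $\zeta$. Put
\[
\Psi(\xi)=\psi\big(\xi_n+r(\xi-\zeta_n)\big),\qquad b=b_\theta(x_*).
\]
The point $\xi_n-r\zeta_n$ lies on the hyperplanes indexed by $I$, and at distance $\gg r$ on a fixed side of each of the others. Hence, on each bounded set, $\Psi^{-1}(M)$ eventually coincides with a fixed polyhedral cone $X$. This is one of the finitely many tangent cones of $\cC_{x_*}$. Moreover, $\Psi(\zeta_n)=x$, and $\Psi/r$ is asymptotically isometric on bounded sets. If all the finite limits above are zero, then $\zeta=0$.

In both cases, let $\cL=-b^{-1}\operatorname{div}(b^2\nabla)$ on $X$, with the Neumann condition. Norms on $X$ are those of $L^2(b)$. Local convergence on $X$ includes its boundary. The next lemma is a local form of the nonlocal compactness results in \cite{BBM, GS}.

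\begin{lemma}\label{lem:compact}
Suppose $r\gg\epsilon$ and $\|f\|^2+r^2\cE(f,f)\lesssim r^d$. Along a subsequence, $f\circ\Psi$ converges in $L^2_{loc}(X)$ to some $f_*\in H^1(X)$. For $\chi\in C_c^1(X)$ and $\chi_n(i)=\chi(\Psi^{-1}x_i)$, extended by zero outside the chart,
\[
r^{2-d}\cE(f,\chi_n)\to\int_Xb^2\nabla f_*\cdot\nabla\chi .
\]
\end{lemma}
\begin{proof}
Suppose first that $r\to0$. Put $e=\epsilon/r$, $\tilde f=f\circ\Psi$ and $Z(\xi,z)=(\tilde f(\xi+ez)-\tilde f(\xi))/e$. Choose a smooth probability density $\varsigma$ supported in $\Gamma\cap B(0,1/2)$, where $X+\Gamma\subset X$, and let $\bar f(\xi)=\int\tilde f(\xi+ez)\varsigma(z)dz$. Then
\[
\bar f-\tilde f=e\int Z\varsigma\,dz,\qquad \nabla\bar f=-\int Z\nabla\varsigma\,dz .
\]
By the lower bound on $J$, these functions have $L^2$ norms $O(e)$ and $O(1)$ on each bounded subset of $X$, with constants independent of the subset for large $n$. Rellich's theorem gives the first assertion.

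In these coordinates, $r^{2-d}\cE(f,\chi_n)$ is the integral of $\frac12\tilde JZZ^\chi$. Here $Z^\chi$ is the difference quotient of $\chi_n$, and $\tilde J$ is $\epsilon^dJ$ times Jacobians that tend to $1$. On a compact subset of $\operatorname{int}X\times\R^d$, we have $\tilde J\to b^2g(z)$ uniformly by \eqref{eq:bulk}. There $Z$ is bounded in $L^2$ and converges to $\nabla f_*\cdot z$ in distributions, hence weakly. Also $Z^\chi\to\nabla\chi\cdot z$ uniformly, because $\chi_n\circ\Psi=\chi+O(\delta e)$. The pairs outside a sufficiently large compact set contribute arbitrarily little to $r^{2-d}\cE(\chi_n,\chi_n)$, by the upper bound on $J$. By Cauchy--Schwarz, the same holds for $r^{2-d}\cE(f,\chi_n)$. Since $\int zz^\top g(z)dz=2I$, the second assertion follows.

If $r\to r_*>0$, use a partition of unity and repeat the argument in finitely many fixed charts. There $(\psi(\xi+ez)-\psi(\xi))/e\to D\psi(\xi)z$ locally uniformly, which produces the Riemannian gradient and volume.
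\end{proof}

\begin{lemma}\label{lem:spec}
For each $k$, $\lambda_k$ converges to the $k$-th eigenvalue $\lambda_k(\cL_\theta)$. Along a subsequence, the $\phi_k$ converge in $L^2(M)$ to corresponding orthonormal eigenfunctions.
\end{lemma}
\begin{proof}
Use Lemma \ref{lem:compact} with $r=1$. Taking for $f$ the restrictions of $C^1$ functions, which are dense in $H^1(M)$, the min-max principle gives $\limsup\lambda_k\leq\lambda_k(\cL_\theta)$. Taking $f=\phi_0,\dots,\phi_k$, we obtain $k+1$ orthonormal eigenfunctions with eigenvalues $\lim\lambda_0\leq\dots\leq\lim\lambda_k$. Hence $\lim\lambda_k\geq\lambda_k(\cL_\theta)$.
\end{proof}

\begin{lemma}\label{lem:blow}
Let $u$ be a source at $(x,r_0)$. Suppose $r_0\ll r\leq1$ and $G_\beta(r)\lesssim r^\beta\kappa$ for a positive sequence $\kappa$. Along a subsequence, $\kappa^{-1}r^du(r^2t)\circ\Psi$ converges in $L^2_{loc}(X)$, locally uniformly in $t>0$, to a function $U(t)$ with the following properties.
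\begin{enumerate}
\item $U(t')=e^{-(t'-t)\cL}U(t)$ for $t'>t>0$. Thus $U$ vanishes either at all times or at no time.
\item $F(sr)/\kappa\to s^{d/2}\|U(s^2)\|$ locally uniformly in $s>0$, and $\langle u(0),1\rangle/\kappa\to\int U(t)b$.
\item Let $\Theta(s)=\liminf G_\beta(sr)/(r^\beta\kappa)$, which is bounded on bounded intervals. Then
\[
s^{d/2}\|U(s^2)\|_{\{|\xi-\zeta|\geq Rs\}}\leq Ce^{-cR}s^{-\beta}\Theta(s).
\]
Consequently, if $\|Q\|_{B(\zeta,\varrho)}\leq C\varrho^{\nu+d/2}$ for all $\varrho\geq s$, then
\begin{equation}\label{eq:moment}
\int_X|U(s^2)\,Q|\leq C's^{\nu-\beta}\Theta(s).
\end{equation}
\end{enumerate}
The same holds if $\Psi$ is built at a point within distance $O(r)$ of $x$, with $\zeta=\lim\Psi^{-1}(x)$.
\end{lemma}
\begin{proof}
By \eqref{eq:G}, the rescaled norms are bounded locally uniformly in $t>0$. The spectral theorem gives $\cE(u(t),u(t))\leq t^{-1}\|u(t/2)\|^2$ and $\|\partial_tu(t)\|\leq t^{-1}\|u(t/2)\|$. Lemma \ref{lem:compact} and the Arzel\`a--Ascoli theorem therefore give the convergence. The limit is locally Lipschitz in time with values in $L^2$, and locally bounded in time with values in $H^1$. Passing to the limit in $\langle u(t')-u(t),\chi_n\rangle=-\int_t^{t'}\cE(u,\chi_n)$ shows that it solves $\partial_tU=-\cL U$ weakly. Uniqueness of such solutions and injectivity of the semigroup give (1). Lemma \ref{lem:tail} shows that neither norm nor mass escapes to infinity, which gives (2). Its bound passes to the limit, which gives (3). For \eqref{eq:moment}, apply Cauchy--Schwarz on annuli of width $s$.
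\end{proof}

We call $U$ the \emph{blow-up} at $(r,\kappa)$. If $\kappa=F(r)$, then $\|U(1)\|=1$.

\section{Proof of the doubling inequality}\label{app:doubling}
\subsection{Lemmas for the initial scales}
For a dipole at $(x,y)$, we always take $r_0=|x-y|+\epsilon$.

\begin{lemma}\label{lem:base}
The flow of a probe or a dipole satisfies $F\leq C$ on $[\epsilon,1]$, and the flow of a dipole is a source at $(x,r_0)$. Moreover, the following statements hold for a dipole.
\begin{enumerate}
\item If $\epsilon\ll r\lesssim r_0$ and $r\leq1$, then $F(r)\gtrsim1$.
\item If $r_0\gg\epsilon$, the blow-up $U$ at $(r_0,1)$ exists, is nonzero, and satisfies \eqref{eq:moment} for $s\geq1$. There is $\zeta'\neq\zeta$ in $X$ such that $\int U(t)Qb\to Q(\zeta)-Q(\zeta')$ as $t\to0$, for every polynomial $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a probe, and suppose $G_0(1)\to\infty$. Choose $r$ with $F(r)=G_0(1)$. By \eqref{eq:G}, $r\gg\epsilon$. The blow-up at $(r,F(r))$ has $\|U(1)\|=1$. However, $e^{-tL}$ is a contraction of $L^1(m)$, so $\int|U(1)|\leq\liminf C/F(r)=0$. This contradiction proves $F\leq C$. Lemma \ref{lem:tail}, applied to both probes with $\beta=0$ at the radius $|x-y|+\epsilon$, gives \eqref{eq:source} for a dipole.

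Let $\epsilon\ll r\lesssim r_0$, so that $|x-y|\gtrsim r$. The blow-up $U^x$ at $(r,1)$ of the probe at $x$ has mass one. By \eqref{eq:moment} with $\beta=0$, we have $\int U^x(t)Qb\to Q(\zeta)$ as $t\to0$. If $|x-y|\gg r$, the probe at $y$ contributes nothing on bounded subsets of $X$, by Lemma \ref{lem:tail}. Then $\liminf F(r)\geq\|U^x(1)\|>0$. Otherwise its blow-up $U^y$ concentrates at a point $\zeta'\neq\zeta$, so $U=U^x-U^y$ is nonzero and $F(r)\to\|U(1)\|>0$. When $r=r_0$, Lemma \ref{lem:tail} for the dipole gives \eqref{eq:moment} for $s\geq1$.
\end{proof}

In the rest of this appendix, $u$ is the flow of a dipole, so every blow-up has mass zero. Let $r_0\leq r\leq1$. We say that
\begin{itemize}
\item $r$ is \emph{$\beta$-regular} if $G_\beta(r)\lesssim r^\beta F(r)$;
\item $u$ \emph{escapes from $r$ with exponent $\beta$} if $G_\beta(r')\gg G_\beta(r)$ whenever $r'\gg r$.
\end{itemize}
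A $\beta$-regular scale is regular for every larger exponent.

\begin{lemma}\label{lem:band}
Suppose the configurations are clean, $M$ has right corners, the dipole is exact, and $r_0\lesssim\epsilon$. Then $u$ escapes from $r_0$ with every exponent $\beta>2$. If $\rho(x)\gg\epsilon$, it escapes with every exponent $\beta>1$.
\end{lemma}
\begin{proof}
Use $\Psi$ at the radius $\epsilon$. After a rotation, $X=\R^{d-k}\times[0,\infty)^k$, with $k=0$ if $\rho(x)\gg\epsilon$. Write $y=\Psi(\zeta_n')$. We may assume $\zeta_n'\to\zeta'$ and $(\zeta_n-\zeta_n')/|\zeta_n-\zeta_n'|\to v$. Choose a coordinate $l$ with $v_l\neq0$.

\emph{Step 1: the limiting operator.} The limit of $A$ has kernel proportional to $g(\xi-\xi')1_X(\xi')/(g*1_X)(\xi')$. Since $X$ is a product, it acts on functions of $\xi_l$ as
\[
A_*f=\frac{g_1*(\varpi f)}{g_1*\varpi},\qquad g_1(s)=(4\pi)^{-1/2}e^{-s^2/4}.
\]
Here $\varpi=1$ if $\xi_l$ ranges over $\R$, and $\varpi=1_{[0,\infty)}/(g_1*1_{[0,\infty)})$ otherwise. The precise statement is as follows. Let $f$ be continuous. Suppose $|f_n(j)|\leq C(1+|x_j-x|/\epsilon)^3$, and $f_n(j)-f(\Psi^{-1}x_j)\to0$ uniformly for $|x_j-x|\leq R\epsilon$, for every $R$. By convergence of the Riemann sums in \eqref{eq:nystrom} and of their derivatives, $(Af_n)\circ\Psi\to A_*f$ in $C^1_{loc}(X)$. Moreover, $A$ is uniformly bounded in this weighted supremum norm, and $\epsilon^2L=(I-A)/\theta_n$ with $\theta_n\to1$. Summing the exponential series, we obtain, for each $T$,
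\[
(Ae^{-T\epsilon^2L}f_n)\circ\Psi\to H_T:=A_*e^{T(A_*-I)}f\qquad\text{in }C^1_{loc}(X).
\]

\emph{Step 2: a monotone test function.} We have $(A_*f)'(s)=\frac12\operatorname{Cov}(Y,f(Y))$, where $Y$ has density proportional to $g_1(s-\cdot)\varpi$. Hence $A_*$ preserves nondecreasing functions, and $(A_*f)'>0$ if $f$ is also nonconstant. We seek such an $f$ for which $A_*f-f$ is nondecreasing. On the line, take $f(s)=s$ and $\nu=1$.

On the half-line, take $f(s)=(s-K)_+^\nu$ with $2<\nu<\min\{\beta,3\}$. The inequality $(A_*f)'\geq f'$ is clear on $[0,K]$. For $s\geq K$, the difference $(g_1*f)'(s)-f'(s)$ depends only on $s-K$. It is positive by Jensen's inequality, and it is asymptotic to $\nu(\nu-1)(\nu-2)(s-K)^{\nu-3}$. Hence it is at least $c/(1+s)$. On the other hand, $|\varpi(s)-1|\leq Ce^{-cs_+^2}$ and $|f(s)|\leq|s|^\nu$ imply $|(A_*f)'-(g_1*f)'|(s)\leq Ce^{-cs^2}$. These constants do not depend on $K$, so a large $K$ works.

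It follows that $e^{T(A_*-I)}f-f=\int_0^Te^{S(A_*-I)}(A_*f-f)\,dS$ is nondecreasing. Therefore $H_T'\geq(A_*f)'>0$ for all $T$.

\emph{Step 3: conclusion.} Let $f_n=f\circ\Psi^{-1}$ on the sample points in a fixed neighborhood of $x_*$, and $f_n=0$ elsewhere. By \eqref{eq:exact}, Steps 1 and 2, and $\mathsf a|\zeta_n-\zeta_n'|\geq1-o(1)$,
\[
\liminf|\langle u(T\epsilon^2),f_n\rangle|\geq|v_l|\min_{s\text{ between }\zeta_l\text{ and }\zeta_l'}(A_*f)'(s)>0 .
\]
The right side is independent of $T$. For large $T$, Lemma \ref{lem:tail} bounds the pairing by $CT^{(\nu-\beta)/2}\epsilon^{-\beta}G_\beta(\sqrt T\epsilon)$. Hence $\liminf\epsilon^{-\beta}G_\beta(r')\geq cT^{(\beta-\nu)/2}$ whenever $r'\gg\epsilon$. Let $T\to\infty$ and use \eqref{eq:G}.
\end{proof}

\subsection{Lemmas for the propagation across scales}

\begin{lemma}\label{lem:cone}
Each polyhedral cone $X$ has a discrete set $\cN(X)\subset[0,\infty)$ with the following property. For every nonzero blow-up $U$ on $X$, there is $Q\in L^2_{loc}(X)$, homogeneous of a degree $\nu\in\cN(X)$, such that $\int U(t)Q$ is a nonzero constant. For $\R^d$ and for half-spaces, $\cN(X)$ consists of integers.
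\end{lemma}
\begin{proof}
Let $d\geq2$. The Neumann Laplacian of $X\cap S^{d-1}$ has discrete spectrum, by Rellich's theorem on $X$. Let $Y_j$ be an orthonormal eigenbasis, with eigenvalues $\nu_j(\nu_j+d-2)$, $\nu_j\geq0$. Put
\[
Q_{j,k}(\xi)=|\xi|^{\nu_j+2k}Y_j(\xi/|\xi|),\qquad \cN(X)=\{\nu_j+2k:j,k\geq0\}.
\]
Then $Q_{j,k}\in H^1_{loc}(X)$, and $\Delta Q_{j,k}=2k(2k+2\nu_j+d-2)Q_{j,k-1}$ weakly, with the Neumann condition. The vertex causes no extra term, since it has zero capacity. Multiplication by a radial cutoff equal to $1$ near $0$ puts $Q_{j,k}$ in the domain of $\cL=-b\Delta$. The exponential tails of $U$ allow us to remove the cutoff, so that
\begin{equation}\label{eq:ode}
\frac d{dt}\int U(t)Q=b\int U(t)\Delta Q\qquad\text{for }Q=Q_{j,k}.
\end{equation}

Suppose all the integrals $\int U(1)Q_{j,k}$ vanish. Let $U_j(\varrho)$ be the $Y_j$-coefficient of $U(1)$ on the sphere of radius $\varrho$. The even extension of $U_j(\varrho)\varrho^{\nu_j+d-1}$ is exponentially integrable and has all moments zero, so it vanishes. Thus $U=0$, a contradiction. Hence some $\int U(t)Q_{j,k}$ is not identically zero. For this $j$, take the least such $k$. By \eqref{eq:ode}, the integral is constant.

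For $\R^d$ and for half-spaces, the $Y_j$ are spherical harmonics. If $d=1$, use the monomials on $\R$ and the even monomials on a half-line.
\end{proof}

We call such an integral a \emph{conserved moment} of degree $\nu$.

\begin{lemma}\label{lem:escape}
Let $r\to0$ and $G_\beta(r)\lesssim r^\beta\kappa$. If the blow-up at $(r,\kappa)$ has a nonzero conserved moment of degree $\nu<\beta$, then $u$ escapes from $r$ with exponent $\beta$.
\end{lemma}
\begin{proof}
By \eqref{eq:moment}, $\Theta(s)\geq cs^{\beta-\nu}$ for $s\geq1$. If $r'\gg r$, then $\liminf G_\beta(r')/(r^\beta\kappa)\geq\Theta(s)$ for every $s$.
\end{proof}

The \emph{critical scales} are the finitely many sequences $\min\{1,r_0+|\mathsf n_i\cdot\xi_n|\}$. We call $r_0\leq r\ll r'\leq1$ \emph{consecutive} if no critical scale $s$ satisfies $r\ll s\ll r'$. In that case, at any intermediate radius $r\ll s\ll r'$, each $\mathsf n_i\cdot\xi_n/s$ tends to $0$ or $\pm\infty$, independently of $s$. Hence all intermediate radii have the same limit cone, denoted $X(r,r')$, and they all have $\zeta=0$.

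\begin{lemma}\label{lem:cross}
Let $r\ll r'$ be consecutive and $\beta\notin\cN(X(r,r'))$. If $u$ escapes from $r$ with exponent $\beta$, then $r'$ is $\beta$-regular.
\end{lemma}
\begin{proof}
Since $G_\beta(r')\gg G_\beta(r)\geq r_0^\beta$, there is $s\leq r'$ with $s^\beta F(s)=G_\beta(r')$. By \eqref{eq:G}, $s\gg r$. Let $U\neq0$ be the blow-up at $(s,F(s))$.

Suppose $s\ll r'$. For every fixed $\tau>0$, eventually $G_\beta(\tau s)\leq s^\beta F(s)$, so $\Theta\leq1$ on $(0,\infty)$. Take $Q$ and $\nu$ from Lemma \ref{lem:cone}. Since $\zeta=0$ and $Q$ is homogeneous, \eqref{eq:moment} applies at every time. It gives
\[
0<\Big|\int U(1)Q\Big|=\Big|\int U(\tau^2)Q\Big|\leq C\tau^{\nu-\beta}\qquad\text{for all }\tau>0 .
\]
This is impossible, because $\nu\neq\beta$. Hence $s\asymp r'$. By (1) and (2) of Lemma \ref{lem:blow}, $F(r')/F(s)$ has a positive limit. Thus $G_\beta(r')=s^\beta F(s)\lesssim r'^\beta F(r')$.
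\end{proof}

\subsection{Combining the lemmas}

\begin{proposition}\label{prop:key}
There are $\delta,R,\beta,C>0$ with the following property. Consider a dipole at $(x,y)$ in a $\delta$-good configuration. Assume either that $|x-y|\geq R\epsilon$, or that $M$ has right corners, the configuration is clean and the dipole is exact. Then
\begin{equation}\label{eq:doubling}
F(r/2)\leq CF(r),\qquad F(r)\geq C^{-1}\min\{1,r_0/r\}^\beta\qquad\text{for }R\epsilon\leq r\leq1 .
\end{equation}
If $M$ has no corners and $0<\gamma<1$, then, with $\delta,R,C$ depending also on $\gamma$,
\begin{equation}\label{eq:F1}
F(1)\geq C^{-1}r_0^{1+\gamma}(r_0+\rho(x)).
\end{equation}
\end{proposition}
\begin{proof}
If \eqref{eq:doubling} fails, there is a sequence of counterexamples with $\delta\to0$ and $R,\beta,C\to\infty$. Along it, $r\gg\epsilon$, and either $r_0\gg\epsilon$ or Lemma \ref{lem:band} applies. It suffices to prove \eqref{eq:doubling} along a subsequence, with constants that may depend on the subsequence.

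If $r\lesssim r_0$, Lemma \ref{lem:base} does this. Otherwise, choose a finite chain $r_0\ll r_1\ll\dots\ll r_K=r$ of consecutive scales. We show by induction that $r_1,\dots,r_K$ are regular for some exponents.

First, $u$ escapes from $r_0$ with every sufficiently large exponent. If $r_0\lesssim\epsilon$, this is Lemma \ref{lem:band}. If $r_0\gg\epsilon$, it follows from Lemmas \ref{lem:base}(2), \ref{lem:cone} and \ref{lem:escape}. Similarly, if $r_k$ is regular and $1\leq k<K$, then the blow-up at $(r_k,F(r_k))$ is a nonzero solution on a cone. By Lemmas \ref{lem:cone} and \ref{lem:escape}, $u$ escapes from $r_k$ with every sufficiently large exponent. In each case, choose such an exponent outside $\cN(X(r_k,r_{k+1}))$. Lemma \ref{lem:cross} shows that $r_{k+1}$ is regular.

Thus $r$ is $\beta$-regular for some $\beta$, and $r^\beta F(r)\gtrsim G_\beta(r)\geq\max\{r_0^\beta,(r/2)^\beta F(r/2)\}$. This proves \eqref{eq:doubling}.

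For \eqref{eq:F1}, we argue along a sequence in the same way and keep track of the exponents. By Lemma \ref{lem:base}(1), we may assume $r_0\to0$. Put $r_1=\min\{1,r_0+\rho(x)\}$. There is at most one critical scale, and it is comparable to $r_1$. Every limit cone is $\R^d$ or a half-space $\{\xi_d\geq0\}$, so Lemma \ref{lem:cross} applies to the exponents $1+\gamma$ and $2+\gamma$. Blow-ups have mass zero. By \eqref{eq:ode}, their moments against linear functions are therefore conserved on $\R^d$, and their moments against
\begin{equation}\label{eq:polys}
\xi_1,\ \dots,\ \xi_{d-1},\ \xi_d^2
\end{equation}
are conserved on the half-space. In both cases, these functions separate points.

\emph{Case 1: $r_1\asymp r_0$.} By Lemma \ref{lem:band}, or by Lemmas \ref{lem:base}(2) and \ref{lem:escape}, $u$ escapes from $r_0$ with exponent $2+\gamma$. Lemma \ref{lem:cross} gives $F(1)\gtrsim G_{2+\gamma}(1)\geq r_0^{2+\gamma}$.

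\emph{Case 2: $r_1\gg r_0$.} The limit cone at $r_0$ is $\R^d$, and the same lemmas show that $u$ escapes from $r_0$ with exponent $1+\gamma$. If $r_1\asymp1$, Lemma \ref{lem:cross} gives $F(1)\gtrsim r_0^{1+\gamma}$, as required. Suppose $r_1\to0$. Then $r_1$ is $(1+\gamma)$-regular, so $F(r_1)\gtrsim(r_0/r_1)^{1+\gamma}$. The blow-up $U\neq0$ at $(r_1,F(r_1))$ lives on the half-space, with $\zeta_d>0$.

We claim that one of its moments against \eqref{eq:polys} is nonzero. Suppose they all vanish. For $\chi\in C_c^1(X)$ and $s\leq1/2$, let $f_s=e^{-(1-s^2)\cL}\chi$. By reflection, $f_s$ is bounded in $C^2(X)$ uniformly in $s$. Since $\zeta_d>0$, there is a combination $Q_s$ of $1$ and \eqref{eq:polys}, with bounded coefficients, that has the same value and gradient at $\zeta$ as $f_s$. Then $|f_s-Q_s|\leq C|\xi-\zeta|^2$, and \eqref{eq:moment} gives
\[
\int U(1)\chi=\int U(s^2)(f_s-Q_s)=O(s^{1-\gamma})\to0 .
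\]
Hence $U=0$, a contradiction. By Lemma \ref{lem:escape}, $u$ escapes from $r_1$ with exponent $2+\gamma$. Lemma \ref{lem:cross} now gives $F(1)\gtrsim r_1^{2+\gamma}F(r_1)\gtrsim r_0^{1+\gamma}r_1$.
\end{proof}

We also need an estimate in the opposite direction.

\begin{lemma}\label{lem:equi}
For any sequence of dipoles with $r_0\to0$, we have $F(1)\to0$.
\end{lemma}
\begin{proof}
Bounded weak solutions of uniformly parabolic equations in divergence form with bounded measurable coefficients are locally H\"older continuous \cite{Nash}. The same holds with a time-independent weight that is bounded above and below. By flattening and even reflection, it holds up to a Lipschitz boundary under the Neumann condition. Let $\alpha>0$ be an exponent valid for $M$ and for the finitely many tangent cones of $\cC_{x_*}$, and put $\beta=\alpha/2$.

It suffices to show $G_\beta(1)\lesssim r_0^\beta$. Otherwise $G_\beta(1)=r^\beta F(r)$ for some $r\gg r_0$, by \eqref{eq:G}. The blow-up $U$ at $(r,F(r))$ is nonzero and has mass zero. For $\chi\in C_c^1(X)$, the function $f_s=e^{-(1-s^2)\cL}\chi$ satisfies $|f_s-f_s(\zeta)|\leq C|\xi-\zeta|^\alpha$ for $s\leq1/2$. By \eqref{eq:moment},
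\[
\int U(1)\chi b=\int U(s^2)\big(f_s-f_s(\zeta)\big)b=O(s^{\alpha/2})\to0,
\]
which is a contradiction.
\end{proof}

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:cont} and \ref{thm:noise}}\label{app:main}
\subsection{Reduction to a bounded number of eigenvectors}
Consider a dipole as in Proposition \ref{prop:key}, and put $c_k=\langle u(0),\phi_k\rangle$. Then $c_0=0$. For $R\epsilon\leq r\leq1$, \eqref{eq:doubling} gives
\[
\sum_{\lambda_k>\Lambda/r^2}e^{-2\lambda_kr^2}c_k^2\leq e^{-3\Lambda/2}\|u(r^2/4)\|^2\leq Ce^{-3\Lambda/2}\|u(r^2)\|^2 .
\]
Hence there is $\Lambda$, depending only on $M$ and $P$, such that
\begin{equation}\label{eq:low}
\sum_{\lambda_k\leq\Lambda/r^2}c_k^2\geq\frac12\|u(r^2)\|^2 .
\end{equation}
The weights $b_\theta$ are bounded above and below uniformly in $\theta$. By the min-max principle, there is $\ell_0$ with $\lambda_{\ell_0+1}(\cL_\theta)\geq\Lambda+1$ for all $\theta$. By Lemma \ref{lem:spec}, $\lambda_{\ell_0+1}>\Lambda$ when $\delta$ is small. Taking $r=1$, we obtain
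\begin{equation}\label{eq:finite}
\sum_{k=1}^{\ell_0}c_k^2\geq\sum_{\lambda_k\leq\Lambda}c_k^2\geq\frac12F(1)^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
By Lemma \ref{lem:good}, we may assume that the data are $\delta$-good with $\delta$ small. In particular, $\theta_n\geq3/4$. For the exact dipole, $c_k=\mathsf a\mu_k(\phi_k(x)-\phi_k(y))$, where $0<\mu_k\leq1$ and $\mathsf a\leq r_0/|x-y|$. By \eqref{eq:finite},
\[
|\Phi_{n,\ell}(x)-\Phi_{n,\ell}(y)|\geq\frac{|x-y|}{2r_0}F(1).
\]
Proposition \ref{prop:key} gives the inequalities in (2) and (3). The right side of (2) is at least $C^{-1}\epsilon^\beta|x-y|$. Hence the smooth map $\Phi_{n,\ell}$ is injective on $M$, and its differential on $M$ is bounded below in the interior and, by continuity, on the boundary. It is therefore an embedding.

For (1), note that $\mathsf a^2\cD_N^2=\sum\mu_k^{2N-2}c_k^2$. Let $N_0=\max\{6,R^2,2\Lambda\}$ and $r^2=N\epsilon^2$. For $N_0\leq N\leq\epsilon^{-2}$, we have $\mu_k^{N-2}\leq e^{-\lambda_kr^2/2}$ for all $k$, and $\mu_k^{2N-2}\geq e^{-4\Lambda}$ when $\lambda_k\leq\Lambda/r^2$. By \eqref{eq:low},
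\[
\mathsf a^2\cD_{N/2}^2\leq\|u(r^2/4)\|^2,\qquad \mathsf a^2\cD_N^2\geq\tfrac12e^{-4\Lambda}\|u(r^2)\|^2 .
\]
The first inequality in \eqref{eq:doubling} now gives the doubling bound. For $2\leq N\leq N_0$, we have $\mathsf a^2\cD_{N/2}^2\leq\|u(0)\|^2\leq C\epsilon^{-d}$, while $\mathsf a^2\cD_N^2\geq\mathsf a^2\cD_{N_0}^2\geq c\epsilon^{-d}$ by the second inequality in \eqref{eq:doubling}. Finally, the sum in (1) is at most $\eta\cD_{N/2}^2$.

For arbitrary corners, the same proof applies to the pairs with $|x-y|\geq R\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:noise}}
By Lemma \ref{lem:good} and the Borel--Cantelli lemma, almost surely the data are eventually $\delta_n$-good, for a deterministic sequence $\delta_n\to0$. We argue for an arbitrary sequence of such configurations.

Fix $k$. For the flow of a probe or a dipole, $|\langle u(0),\phi_k\rangle|\leq e^{\lambda_k}F(1)$, and $\lambda_k$ is bounded by Lemma \ref{lem:spec}. By Lemma \ref{lem:base} and \eqref{eq:noisyprobe}, $\phi_k$ is uniformly bounded on the sample, and
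\begin{equation}\label{eq:eps4}
\langle\pi_i,\phi_k\rangle=\phi_k(z_i)+O(\epsilon^4).
\end{equation}
By Lemma \ref{lem:equi}, $\phi_k(z_i)-\phi_k(z_j)\to0$ whenever $|x_i-x_j|\to0$. The $L^2$ limits in Lemma \ref{lem:spec} are continuous, by the regularity quoted in Lemma \ref{lem:equi}. Averaging over small balls therefore upgrades the $L^2$ convergence to uniform convergence. Thus every subsequence has a further subsequence converging uniformly to an eigenmap. This proves (1).

For (2), apply \eqref{eq:F1} and \eqref{eq:finite} to $\pi_i-\pi_j$. The resulting lower bound is at least $c\epsilon^3$, so it absorbs the error in \eqref{eq:eps4}. \qed

\subsection{Proof of Theorem \ref{thm:cont}}
Fix $\theta$ and $x\neq y$. Take clean $\delta$-good configurations with $\delta\to0$, and replace $z_i$ by $(x_i,\sqrt{\vartheta/2}\,e_i)\in\R^{p_0}\times\R^n$. They remain $\delta$-good. Since $n\epsilon^d\to\infty$, we can choose $\vartheta\geq0$ so that $\theta_n\to\theta$. Take sample points $x_i\to x$ and $x_j\to y$, and apply \eqref{eq:finite} to $\pi_i-\pi_j$. By the uniform convergence just proved,
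\[
\sum_{\lambda_k(\cL_\theta)\leq\Lambda}\big(\varphi_k(x)-\varphi_k(y)\big)^2\geq\frac12\liminf F(1)^2 .
\]
The left side does not depend on the choice of orthonormal eigenfunctions, and it is at most $|\Phi_\ell(x)-\Phi_\ell(y)|^2$ for $\ell\geq\ell_0$. Proposition \ref{prop:key} gives both inequalities. A continuous injective map on a compact space is a homeomorphism onto its image. \qed

\section{Proofs of Proposition \ref{prop:fold} and Theorem \ref{thm:bd}}\label{app:bd}
\subsection{Proof of Proposition \ref{prop:fold}}
In the smooth case, $\cL_\theta=-b_\theta\Delta-2\nabla b_\theta\cdot\nabla$ has $C^1$ coefficients. By the standard estimates for the Neumann problem \cite{ADN}, $(\cL_\theta+1)^{-1}$ is bounded from $L^q$ to $W^{2,q}$ for $2\leq q<\infty$, and from $C^{a}$ to $C^{2,a}$ for $0<a<1$. Hence the eigenfunctions belong to $C^{2,a}(M)$ and satisfy $\partial_t\varphi=0$ on $\partial M$. This proves (1).

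If $f\in C^2(M)$ satisfies the Neumann condition and $s=t^2$, then
\[
\partial_s\big[f(x_\partial,\sqrt s)\big]=\frac12\int_0^1\partial_t^2f(x_\partial,\tau\sqrt s)\,d\tau .
\]
Hence $\|f\|_{C^1(\widehat M)}\leq C\|f\|_{C^2(M)}$, and the eigenfunctions belong to $C^{1,a/2}(\widehat M)$.

Let $E$ be the span of the eigenfunctions, and let $\mathcal S$ be the space of smooth functions satisfying the Neumann condition. If $E$ is dense in $L^q$, then its $W^{2,q}$ closure contains $\mathcal S$, because the resolvent preserves $E$. Starting with $q=2$ and using the Sobolev embedding finitely many times, we find that the $C^{1/2}$ closure of $E$ contains $\mathcal S$. It then contains $C^1(M)$, since a $C^1$ function is a uniform limit of functions in $\mathcal S$ with bounded Lipschitz constants. As $(\cL_\theta+1)\mathcal S\subset C^1(M)$, one more application of the resolvent shows that the $C^2$ closure of $E$ contains $\mathcal S$.

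Take a smooth embedding of $\widehat M$ into a Euclidean space. Its components lie in $\mathcal S$, so they are limits in $C^1(\widehat M)$ of elements of $E$. Embeddings form an open set in $C^1$. Hence, for large $\ell$, an affine image of $\Phi_\ell$ embeds $\widehat M$, and so does $\Phi_\ell$. Finally, $dt=ds/(2\sqrt s)$, and $s$ is a $C^1$ defining function for $\partial\Sigma$. This gives the form of the density. \qed

\subsection{Proof of Theorem \ref{thm:bd}}
Let $\Phi_\ell$ be an eigenmap with image $\Sigma$, and let $\mathsf m$ be the image of the sampling distribution. The eigenmaps form a compact family in a finite-dimensional space, so the estimates below are uniform over them. For $z\in\Sigma$, let $\bar v$ and $\bar C$ be the mean and the second moment matrix of $(w-z)/h$, where $w$ has the law $\mathsf m$ conditioned on $B(z,h)$. Define
\[
B^h(z)=\bar v^\top(\bar C+\varkappa I)^{-1}\bar v,\qquad \varkappa=\frac{h^{d+1/4}}{\mathsf m(B(z,h))} .
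\]
For small $h$, the spheres of radius $h$ centered on $\Sigma$ meet $\Sigma$ transversally, so they are $\mathsf m$-null. By Theorem \ref{thm:noise}(1), along any subsequence on which the eigenmaps converge, the empirical law of the $\tilde z_i$ converges weakly to $\mathsf m$. Hence, for fixed $h$,
\begin{equation}\label{eq:Bk}
\max_k|B_k-B^h(\Phi_\ell(x_k))|\to0
\end{equation}
along that subsequence.

Next, let $h\to0$, with $\dist(z,\partial\Sigma)/h\to\tau\in[0,\infty]$. By Proposition \ref{prop:fold}, $ch^d\leq\mathsf m(B(z,h))\leq Ch^{d-1/2}$, so $ch^{3/4}\leq\varkappa\leq Ch^{1/4}$. Since $\Sigma$ is $C^{1,0.45}$, the component of $(w-z)/h$ normal to $T_z\Sigma$ is $O(h^{0.45})=o(\varkappa^{1/2})$. The law of the tangential component converges to the law on the unit ball with density proportional to $(\xi_d+\tau)^{-1/2}1_{\xi_d>-\tau}$, understood as uniform if $\tau=\infty$. Divide the normal coordinates by $\varkappa^{1/2}$. Then $\bar C+\varkappa I$ converges to an invertible block diagonal matrix, and the normal part of $\bar v$ tends to zero. By symmetry in $\xi_1,\dots,\xi_{d-1}$, we obtain, uniformly in $z$,
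\begin{equation}\label{eq:profile}
B^h(z)=\mathsf B\big(\dist(z,\partial\Sigma)/h\big)+o(1),\qquad \mathsf B(\tau)=\frac{(\mathbb EY)^2}{\mathbb EY^2}.
\end{equation}
Here $Y$ has density proportional to $(y+\tau)^{-1/2}(1-y^2)^{(d-1)/2}$ on $(\max\{-1,-\tau\},1)$. The function $\mathsf B$ is continuous on $[0,\infty]$, and $\mathsf B(\infty)=0$. With $a=(2d+5)/4$, beta integrals and the log-convexity of the gamma function give
\begin{equation}\label{eq:B0}
\mathsf B(0)=\frac{4\Gamma(3/4)^2}{\Gamma(1/4)^2}\cdot\frac{\Gamma(a-\frac12)\Gamma(a+\frac12)}{\Gamma(a)^2}\geq\frac{4\Gamma(3/4)^2}{\Gamma(1/4)^2}>0.45 .
\end{equation}

We claim that $\mathsf B\leq3/4$. On $(0,1)$, the density of $Y$ is nonincreasing, so it is a mixture of uniform densities on intervals $(0,e)$. Hence $(\mathbb EY_+)^2\leq\frac34\mathbb EY^2$. The factor $(1-y^2)^{(d-1)/2}$ is a mixture of indicators of intervals $(-e,e)$. For $e\leq\tau$, the ratio of the integrals of $(y+\tau)^{-1/2}$ over $(-e,0)$ and $(0,e)$ is
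\[
\frac{\sqrt{\tau+e}+\sqrt\tau}{\sqrt\tau+\sqrt{\tau-e}}\leq1+\sqrt2,
\]
and the ratio is smaller than $1+\sqrt2$ for $e>\tau$. Thus $\Pr(Y<0)\leq1/\sqrt2$, and $(\mathbb EY_-)^2\leq\mathbb EY^2/\sqrt2$ by Cauchy--Schwarz. Since $|\mathbb EY|\leq\max\{\mathbb EY_+,\mathbb EY_-\}$, the claim follows.

Choose $0<\tau_1<\tau_2$ with $\mathsf B\geq0.45$ on $[0,\tau_1]$ and $\mathsf B\leq0.2$ on $[\tau_2,\infty]$. For small $h$ and then large $n$, the total error in \eqref{eq:Bk} and \eqref{eq:profile} is at most $0.01$. Moreover, some $\Phi_\ell(x_k)$ lies within $\tau_1h$ of $\partial\Sigma$. The threshold $\frac12\max_iB_i$ therefore lies in $[0.22,0.38]$. Hence every point with $\dist(\Phi_\ell(x_k),\partial\Sigma)\leq\tau_1h$ is detected, and no point with $\dist(\Phi_\ell(x_k),\partial\Sigma)\geq\tau_2h$ is detected. By Proposition \ref{prop:fold}, $\dist(\Phi_\ell(x),\partial\Sigma)\asymp\rho(x)^2$. The constants do not depend on the subsequence, so the theorem follows. \qed

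\end{document}
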